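\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vd}{\mathbf{d}}

\begin{document}

\title{\MakeUppercase{Regularization Paths on the Real Line: Exponential Complexity and Hardness of Parameter Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solution path algorithms compute a support vector machine (SVM) for all values of its regularization parameter, so that the best value can be selected exactly. G\"artner, Jaggi and Maria showed that the path can have exponentially many bends, using data whose dimension grows with the number of points. This leaves open whether paths are short for the usual kernels on low-dimensional data, and whether the best parameter can be found without following the path.

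We show that both hopes fail already on the real line. For the Gaussian kernel, $n$ real numbers labeled by their signs can produce $2^{\Omega(n)}$ bends. Choosing the regularization parameter and the bandwidth so as to minimize the validation error is NP-hard for one-dimensional data and $16$ validation points. Under the exponential time hypothesis it cannot be done in subexponential time. Among the kernels $\exp(-\gamma|x-x'|^p)$ on the line, we also locate the exact threshold: the path has at most $n$ bends if $p\le1$, and exponentially many in the worst case if $p>1$.
\end{abstract}

\section{Introduction}

Training a support vector machine is a convex problem once its parameters are fixed. The parameters themselves are chosen by comparing the resulting classifiers on held-out data. For the Gaussian kernel there are two of them, the regularization parameter $C$ and the bandwidth parameter $\gamma$, and they are usually taken from a grid.

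Solution path algorithms remove the need for a grid in $C$. They follow the piecewise linear curve of optimal solutions and can report the best point on it. This is efficient as long as the curve has few pieces, which is the case in experiments. The known bad example for the SVM has a number of features proportional to the number of points.

Here we prove that one feature is enough. We also prove that the difficulty lies in the selection problem itself, so that no other method avoids it unless $\mathrm P=\mathrm{NP}$. On the positive side, we find a class of kernels for which every path on the line is short.

\subsection{Kernel Machines and Their Parameters}

We consider the kernels
\begin{equation}\label{eq:kernel}
k(x-x')=\exp(-\gamma|x-x'|^p),\qquad \gamma>0,\quad 0<p\le 2 .
\end{equation}
They are strictly positive definite. The case $p=2$ is the Gaussian kernel, and $p=1$ is the Laplace kernel. A training set consists of points $x_i\in\R$ with labels $y_i\in\{\pm1\}$, both of which occur. The pair $(x_i,y_i)$ may be repeated $n_i$ times, and $n=\sum_in_i$ counts all repetitions. The SVM is the program
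\begin{equation}\label{eq:svm}
\mathop{\rm minimize}_{f,\,b}\quad \frac12\|f\|^2+C\sum_i n_i\max\{0,\;1-y_i(f(x_i)+b)\},
\end{equation}
where $b\in\R$ and $f$ ranges over the reproducing kernel Hilbert space of $k$. The optimal $f$ is unique and piecewise linear in $C>0$. This function of $C$ is the \emph{solution path}, and a \emph{bend} is a value of $C$ where it is not differentiable. A validation point $(z,y)$ is classified correctly if $y(f(z)+b)>0$.

\subsection{Complexity of Solution Paths}

Hastie, Rosset, Tibshirani and Zhu~\cite{Hastie} observed a number of bends linear in $n$, in experiments that include the Gaussian kernel on planar data. G\"artner, Jaggi and Maria~\cite{GJM} refuted the corresponding conjecture with $2d+2$ points in $\R^d$ and the linear kernel. Mairal and Yu~\cite{MY} gave an exponential example for the Lasso, again with a growing number of features.

For the linear kernel this growth is unavoidable. A piece of the path is determined by the position of the points relative to two parallel hyperplanes, and in fixed dimension there are only polynomially many possibilities. This argument does not apply to the kernels~(\ref{eq:kernel}). Neither does the construction of~\cite{GJM}, because points on a line give very restricted kernel matrices.

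We decide the conjecture on the line for all kernels~(\ref{eq:kernel}).
\begin{itemize}
\item If $1<p\le2$, there are $n$ points whose path has at least $2^{(n-2)/6}-1$ bends (Theorem~\ref{thm:exp}). Every point is labeled by its sign, the points are well separated, and the kernel matrix has bounded condition number.
\item If $0<p\le1$, every training set has a path with at most $n$ bends (Theorem~\ref{thm:linear}).
\end{itemize}

\subsection{Parameter Selection Algorithms}

Exact minimization of validation functions over $C$ has been approached through the solution path~\cite{Hastie,YO}. Other methods give approximation guarantees for the path~\cite{Giesen} or for the validation error~\cite{Shibagaki}. For the Lasso, random noise in the data makes the exact path short~\cite{LS}.

A long path is an obstacle only for algorithms that list it. Our main result, Theorem~\ref{thm:hard}, applies to all algorithms: \emph{for the Gaussian kernel on the line, it is NP-hard to decide whether some $C>0$ and $\gamma>0$ classify $16$ given validation points correctly.} The same holds if only $C$ is tuned. Under the exponential time hypothesis (ETH), the dependence on $n$ cannot be $2^{o(n)}$. For fixed $\gamma$ the path has at most $3^n$ pieces, so following it is then optimal up to the constant in the exponent. Both lower bounds carry over to every dimension, since $\R^d$ contains a line.

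\subsection{Relation to Results in Parametric and Bilevel Programming}

The closest hardness result is due to Sharma~\cite{Sharma}. He uses the Mairal--Yu path to show that tuning the Lasso penalty to zero validation error on a given interval is NP-complete. The numbers of features and of validation points both grow in that reduction. Sugishita and Carvalho~\cite{SC} prove NP-completeness of bilevel linear programming with one upper-level variable. Like these works, we let one real parameter encode many bits. The new obstacles are that we cannot prescribe a matrix, only positions on a line, and that the second parameter $\gamma$ changes the whole matrix.

Our construction composes maps that fold an interval. Doubling a path at each step goes back to Klee and Minty~\cite{KM} and also underlies the Goldfarb cube used in~\cite{GJM}. Iterated folds are familiar from neural networks~\cite{Telgarsky}, and folding was connected to number partitioning in the ruler problem of~\cite{HJW}. What we add is that three training points of the same class perform a fold, and that such triples can be connected in series.

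The upper bound is related to the short paths known for diagonally dominant matrices~\cite{PC}, in particular to the boundary lemma of Tibshirani and Taylor~\cite{TT}. We bring the SVM into that setting through the contraction property known from the theory of Dirichlet forms.

\section{Support Vector Machines}

By the Karush-Kuhn-Tucker conditions, $(f,b)$ solves~(\ref{eq:svm}) if and only if $f=\sum_i\alpha_iy_ik(\cdot-x_i)$ with $\sum_i\alpha_iy_i=0$, $0\le\alpha_i\le n_iC$, and
\begin{equation}\label{eq:kkt}
y_i(f(x_i)+b)<1\ \Rightarrow\ \alpha_i=n_iC,\qquad
y_i(f(x_i)+b)>1\ \Rightarrow\ \alpha_i=0 .
\end{equation}
We call $y_i(f(x_i)+b)$ the \emph{margin} of $x_i$. The points with $\alpha_i>0$ are the \emph{support vectors}. If the $x_i$ are distinct, then $f$ determines $\alpha$.

\subsection{Symmetric Training Sets}

The intercept $b$ couples all points, however far apart they are. We remove it by symmetry. The \emph{symmetrization} of a set of labeled points in $(0,\infty)$ adds the mirror image $(-x,-y)$ of every point $(x,y)$. For distinct $x_i>0$, define
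\[
f_\alpha(z):=\sum_i\alpha_iy_i\bigl(k(z-x_i)-k(z+x_i)\bigr),\qquad
H_{ii'}:=y_iy_{i'}\bigl(k(x_i-x_{i'})-k(x_i+x_{i'})\bigr).
\]
Then $(H\alpha)_i=y_if_\alpha(x_i)$. The matrix $H$ is positive definite, since $\|f_\alpha\|^2=2\alpha^TH\alpha$.

\begin{lem}\label{lem:mirror}
Let $\alpha$ be the solution of
\begin{equation}\label{eq:box}
\mathop{\rm minimize}_\alpha\quad \tfrac12\alpha^TH\alpha-\one^T\alpha\qquad\text{subject to}\quad 0\le\alpha_i\le n_iC .
\end{equation}
Then $(f_\alpha,0)$ solves the SVM for the symmetrization. If $0<\alpha_i<n_iC$ for some $i$, then $b=0$ is the only optimal intercept.
\end{lem}
\begin{proof}
Give each mirror image the coefficient of its original. Then the signed coefficients sum to zero. Since $f_\alpha$ is odd, (\ref{eq:kkt}) with $b=0$ is the optimality condition of~(\ref{eq:box}). A point with $0<\alpha_i<n_iC$ must have margin $1$, and this determines $b$.
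\end{proof}

We will also use the following standard perturbation bound.

\begin{lem}\label{lem:stable}
Let $M,M'$ be symmetric, with all eigenvalues of $M$ at least $c>0$. Let $\va$ and $\va'$ minimize $\frac12\mathbf x^TM\mathbf x+\vq^T\mathbf x$ and $\frac12\mathbf x^TM'\mathbf x+\vq'^T\mathbf x$ over the same convex set. Then
$c\|\va-\va'\|\le\|(M'-M)\va'+\vq'-\vq\|$.
\end{lem}
\begin{proof}
Adding $(M\va+\vq)^T(\va'-\va)\ge0$ and $(M'\va'+\vq')^T(\va-\va')\ge0$ gives
\[(\va-\va')^TM(\va-\va')\le((M'-M)\va'+\vq'-\vq)^T(\va-\va').\]
Now apply the Cauchy-Schwarz inequality.
\end{proof}

\section{A First Example with Three Points}

Fix $1<p\le2$. Changing $\gamma$ amounts to rescaling the line, so we take $\gamma=\gamma_0:=\ln16$. Thus
\[
k(x)=16^{-|x|^p},\qquad r:=k(1)=\tfrac1{16}.
\]
All constants in $O$-notation depend only on $p$.

Consider two positive points at $0$ and $1$, without intercept. They both have margin $1$ under the function
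\[
h(\xi):=\frac{k(\xi)+k(1-\xi)}{1+r}.
\]
Since $p>1$, we have $k'(0)=0$ and therefore $h'(0)>0$. On the other hand, $\frac14<k(\frac12)\le\frac12$. We can thus fix a rational $\xi_0\in(0,\frac12)$ with
\begin{equation}\label{eq:xi}
h(\xi_0)>1>h(\tfrac12).
\end{equation}
Put a third positive point at some $\xi\in[\xi_0,\frac12]$ with $h(\xi)=1$. It is just about to become a support vector. With $\rho=k(\xi)$, the kernel matrix of $0,\xi,1$ is
\[
M(\rho):=\begin{pmatrix}1&\rho&r\\ \rho&1&1+r-\rho\\ r&1+r-\rho&1\end{pmatrix}.
\]
Its leading minors are $1$, $1-\rho^2$ and $2(1+r)(1-\rho)(\rho-r)$. By compactness, its eigenvalues lie between two positive constants for $\frac14\le\rho\le k(\xi_0)$.

Now let an outside signal $s$ raise the margin of the first point. The coefficient of the last point first rises with $s$. Once the middle point has become a support vector, it falls. The next lemma computes this response, with $\va$ standing for the change in the three coefficients. Put
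\[
u:=\frac r{1-r^2}=\frac{16}{255},\qquad v:=\frac1{2(1+r)}=\frac8{17},\qquad
\omega(\rho):=\frac{\rho-r}{1-r},\qquad V(t):=\max\{ut,-vt\}.
\]

\begin{lem}\label{lem:fold}
Let $\frac14\le\rho\le k(\xi_0)$, $M=M(\rho)$, $\omega=\omega(\rho)$ and $s,\theta\in\R$. The minimizer of $\frac12\va^TM\va+sa_1+\omega\theta a_2$ subject to $a_2\ge0$ satisfies
\[
a_3=u\theta-V(\theta-s),\qquad a_2=\frac{\max\{s-\theta,0\}}{2(1-\rho)},\qquad
(M\va)_2+\omega\theta=\omega\max\{\theta-s,0\}.
\]
\end{lem}
\begin{proof}
For $s\le\theta$, take $\va(s)=\frac s{1-r^2}(-1,0,r)^T$. Then $M\va(s)=(-s,-\omega s,0)^T$, so the optimality conditions hold. For $s>\theta$, let
\[
\vd:=v\,(1,0,1)^T+\frac1{2(1-\rho)}(1,-1,0)^T .
\]
We have $M\vd=\frac12(1,1,1)^T+\frac12(1,-1,-1)^T=(1,0,0)^T$. Hence $\va(\theta)-(s-\theta)\vd$ is feasible and has gradient zero. The three formulas follow in both cases.
\end{proof}

\section{The Exponential Construction}

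We line up $m$ triples, separated by long gaps. Across a gap, the kernel decays so fast that only the two facing points interact noticeably. The last coefficient of each triple is therefore the signal for the next one. The first signal comes from an isolated point whose coefficient equals $C$.

\subsection{Iterated Folds}

\begin{defn}
A sequence $\tau=(\tau_1,\dots,\tau_m)$ is \emph{admissible} if $\frac12\le100^j\tau_j\le\frac32$ for all $j$. The \emph{orbit} of $t\in\R$ is given by $t_0=t$ and $t_j=V(t_{j-1}-\tau_j)$. Its $j$-th \emph{sign} $\sigma_j$ is $+$ if $t_{j-1}\ge\tau_j$, and $-$ otherwise.
\end{defn}

An orbit can be recovered from $t_m$ and its signs, because
\begin{equation}\label{eq:back}
t_{j-1}=\tau_j+\lambda_{\sigma_j}t_j,\qquad
\lambda_+:=\frac1u=\frac{17}{16}\cdot15,\quad \lambda_-:=-\frac1v=\frac{17}{16}\cdot(-2).
\end{equation}
In particular, $|t_{j-1}-\tau_j|\ge2t_j$.

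\begin{lem}\label{lem:orbit}
Let $\tau$ be admissible, $\sigma\in\{+,-\}^m$ and $0\le t_m\le2\cdot100^{-m-1}$. Define $t_{m-1},\dots,t_0$ by~(\ref{eq:back}). Then $0.1<100^{j+1}t_j<2$ for all $j<m$. Moreover, $t_0,\dots,t_m$ is an orbit with signs $\sigma$, except possibly for the last sign when $t_m=0$.
\end{lem}
\begin{proof}
If $0\le100^{j+1}t_j\le2$, then $|100^j\lambda_{\sigma_j}t_j|\le0.32$, and so $100^jt_{j-1}\in[0.18,1.82]$. The second claim follows from $V(\lambda_\pm t)=t$ for $t\ge0$.
\end{proof}

\subsection{The Chains}

Let $L$ be a large integer, and put
\[
\varepsilon:=k(L),\qquad \eta:=16^{-\xi_0L^{p-1}}\ge\varepsilon .
\]
For $j\ge1$ and $x\ge0$ we have $(jL+x)^p\ge(jL+x)L^{p-1}$. Hence
\begin{equation}\label{eq:decay}
k(jL)\le\varepsilon^j,\qquad k(jL+\xi_0)\le\varepsilon^j\eta .
\end{equation}

\begin{defn}
The \emph{clock} is a positive point at $x_c:=(2m+4)(L+1)$. A \emph{chain} lies on one side of the clock and consists of $m$ \emph{sites}. Site $j$ has three positive points: the \emph{inner post} at distance $j(L+1)-1$ from the clock, the \emph{outer post} at distance $j(L+1)$, and between them the \emph{gate} $g_j$, at a distance $\xi_j\in[\xi_0,\frac12]$ from the inner post.

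A chain may end with a \emph{terminal}, a negative point at distance $L$ beyond the last outer post. Terminals also count as posts. The \emph{depth} $d(i)$ of a point $x_i$ is $0$ for the clock, $j$ in site $j$, and $m+1$ for a terminal.
\end{defn}

Our configurations consist of the clock and a chain on one or both of its sides. The clock and the terminals are regarded as sites of their own, so consecutive sites are separated by gaps of length $L$. All points are larger than $(m+3)L$. The mirror terms in $H$ therefore satisfy
\begin{equation}\label{eq:mirror}
k(x_i+x_{i'})\le\varepsilon^{2m+6}.
\end{equation}

\subsection{Placing the Gates}

Each chain comes with an admissible sequence $\tau$. We set $\theta_0:=0$ and $\theta_j:=u\theta_{j-1}-\tau_j$, so that $|\theta_j|\le1$. In this subsection we assume that $m\varepsilon$ is below a small constant.

Fix $C_0\in[0,1]$. The \emph{reference vector} $\alpha^0$ has the value $C_0$ at the clock and $0$ at the gates. Its values at the posts are determined by requiring $(H\alpha^0)_i=1$ at every post. Up to entries of size $O(\varepsilon)$, this linear system is block diagonal with blocks $\bigl(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\bigr)$ and $(1)$. Hence
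\begin{equation}\label{eq:ref}
\alpha^0_i=1+O(m\varepsilon)\ \text{ at terminals},\qquad
\alpha^0_i=\tfrac{16}{17}+O(m\varepsilon)\ \text{ at the other posts}.
\end{equation}
The function $f^0:=f_{\alpha^0}$ does not depend on the positions of the gates, so we can place them independently. We choose $\xi_j$ such that
\begin{equation}\label{eq:gate}
\bigl|\,f^0(g_j)-1-\varepsilon^j\,\omega(k(\xi_j))\,\theta_j\,\bigr|\le\varepsilon^{j+1}.
\end{equation}
This is possible: the expression between the bars is continuous in $\xi_j$ and equals $h(\xi_j)-1+O(m\varepsilon)$, so by~(\ref{eq:xi}) it changes sign on $[\xi_0,\frac12]$.

It follows that $h(\xi_j)=1+O(m\varepsilon)$. The block of $H$ belonging to site $j$ thus differs from $M_j:=M(k(\xi_j))$ by $O(m\varepsilon)$. All entries between different sites are $O(\varepsilon)$. In particular, the eigenvalues of $H$ lie between two positive constants, and so do those of the kernel matrix of the symmetrization.

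\subsection{The Chains Follow the Orbit}

For $C\in[0,1]$, the \emph{relaxed solution} minimizes the objective of~(\ref{eq:box}) subject to two conditions only: the clock has coefficient $C$, and the gates have nonnegative coefficients. We will check later that it is the SVM solution in the relevant range of $C$.

\begin{thm}\label{thm:sim}
There is a constant $\Lambda\ge2$ such that the following holds whenever $\Lambda^m\eta\le1$. Let $\alpha$ be the relaxed solution for $C\in[0,1]$. In each chain, let $t_0,\dots,t_m$ be the orbit of $C_0-C$.
\begin{itemize}
\item[(i)] Every point has $\alpha_i=\alpha_i^0+O(\varepsilon^{d(i)})$.
\item[(ii)] The outer post of site $j$ has $\bigl|\varepsilon^{-j}(\alpha_i-\alpha^0_i)-(u\theta_j-t_j)\bigr|\le\Lambda^m\eta$.
\item[(iii)] The coefficient of the gate $g_j$ is positive if $t_{j-1}<\tau_j-\Lambda^m\eta$, and zero if $t_{j-1}>\tau_j+\Lambda^m\eta$.
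\end{itemize}
\end{thm}

\begin{proof}
For large $\Lambda$, the hypothesis makes $m\varepsilon$ small, as assumed above. We rescale according to depth:
\[
a_i:=\varepsilon^{-d(i)}(\alpha_i-\alpha_i^0),\qquad \hat H_{ii'}:=\varepsilon^{d(i')-d(i)}H_{ii'} .
\]
The optimality conditions now say that $(\hat H\va)_i=0$ at every post. At the gate $g_j$, they say that $a_i$ and the \emph{slack}
\[
\varepsilon^{-j}\bigl((H\alpha)_i-1\bigr)=(\hat H\va)_i+\varepsilon^{-j}(f^0(g_j)-1)
\]
are nonnegative, and that one of them is zero.

We first estimate $\hat H_{ii'}$ for points in different sites. By~(\ref{eq:mirror}), the mirror term contributes at most $\varepsilon$. If $d(i')\ge d(i)$, the other term contributes at most $\varepsilon$ as well. If $d(i')<d(i)$, the two points are at distance at least $(d(i)-d(i'))L+\xi_0$, with one exception: $x_{i'}$ may be the immediate predecessor of $x_i$ on the way from the clock, at distance exactly $L$. By~(\ref{eq:decay}), we get $\hat H_{ii'}=y_i+O(\eta)$ in the exceptional case, and $\hat H_{ii'}=O(\eta)$ in all others.

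Let $\va^{(j)}\in\R^3$ be the part of $\va$ in site $j$ of a chain, in the order inner post, gate, outer post. Write $a^{(0)}_3:=C-C_0$ for the entry of the clock. By the estimates above and~(\ref{eq:gate}), $\va^{(j)}$ satisfies the optimality conditions for minimizing $\frac12\mathbf x^TM_j\mathbf x+\vq_j^T\mathbf x$ subject to $x_2\ge0$, where
\begin{equation}\label{eq:local}
\vq_j=\bigl(a_3^{(j-1)},\ \omega(k(\xi_j))\theta_j,\ 0\bigr)^T+\ve_j,\qquad
\|\ve_j\|=O(m\eta)\,(1+\|\va\|_\infty).
\end{equation}
The entry of a terminal equals $a_3^{(m)}$ up to an error of the same size.

Let $\va^*$ be defined by the same recursion, site by site, with all errors set to zero. We claim that its entry at the $j$-th outer post is $s_j:=u\theta_j-t_j$. For the clock, $s_0=C-C_0$. Since $\theta_j-s_{j-1}=t_{j-1}-\tau_j$, Lemma~\ref{lem:fold} gives the induction step. All $|t_j|$ are at most $1$, and therefore $\|\va^*\|_\infty=O(1)$.

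Let $\Delta_j$ be the largest value of $|a_i-a_i^*|$ at depth $j$, and let $\Delta:=\max_j\Delta_j$. Lemma~\ref{lem:stable} and~(\ref{eq:local}) yield
\[
\Delta_0=0,\qquad \Delta_j=O\bigl(\Delta_{j-1}+m\eta(1+\Delta)\bigr),\quad j=1,\dots,m+1 .
\]
Thus $\Delta\le c^m\eta(1+\Delta)$ for a constant $c\ge2$. If $\Lambda\ge2c$, then $c^m\eta\le\frac12$, and $\Delta\le2c^m\eta\le\Lambda^m\eta\le1$. This proves (i) and (ii).

The slacks of $\va$ and $\va^*$ differ by $O(c^m\eta)$ as well. By Lemma~\ref{lem:fold}, the gate entry of $\va^*$ is at least $\frac12(\tau_j-t_{j-1})$, and its slack is at least $\frac15(t_{j-1}-\tau_j)$. Enlarging $\Lambda$ gives (iii).
\end{proof}

\subsection{The Solution Path}

\begin{thm}\label{thm:exp}
Let $1<p\le2$, $\gamma>0$ and $m\ge1$. There are $n=6m+2$ distinct real numbers, each labeled by its sign, for which the SVM with kernel~(\ref{eq:kernel}) has at least $2^m$ different sets of support vectors along its path, and at least $2^m-1$ bends. The condition number of the kernel matrix is bounded in terms of $p$ alone.
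\end{thm}

\begin{proof}
After rescaling, $\gamma=\gamma_0$. We take the clock and one chain without terminal, all with multiplicity one, and symmetrize. Let $\tau_j=100^{-j}$ and $C_0=0.98$. Choose $L$ large, and in particular such that $\Lambda^m\eta\le100^{-m-1}$.

Let $C\in[0.96,0.98]$. By~(\ref{eq:ref}) and Theorem~\ref{thm:sim}(i), the relaxed solution has coefficients $\frac{16}{17}+O(m\varepsilon)\in(0,C)$ at the posts and $O(\varepsilon)$ at the gates. The clock has margin $C+O(m\varepsilon)<1$. So the relaxed solution satisfies all optimality conditions of~(\ref{eq:box}), and by Lemma~\ref{lem:mirror} it gives the SVM solution.

Fix $\sigma\in\{+,-\}^m$, and apply Lemma~\ref{lem:orbit} with $t_m=100^{-m-1}$. We obtain an orbit with signs $\sigma$, with $t_0\in(0,0.02)$, and with $|t_{j-1}-\tau_j|\ge2t_j>\Lambda^m\eta$ for all $j$. By Theorem~\ref{thm:sim}(iii), for all $C$ near $C_0-t_0$ the gate $g_j$ is a support vector if and only if $\sigma_j=-$.

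Thus $2^m$ different sets of support vectors occur, each on an open interval of parameters. In the interior of a linear piece this set is constant, because the coefficients are affine and nonnegative there. So there are at least $2^m$ pieces.
\end{proof}

The same sets appear in the reduced convex hull parameterization used in~\cite{GJM}. Indeed, if the coefficients of one class sum to $\Sigma$, then $\alpha/\Sigma$ is the unique solution of that problem for $\mu=C/\Sigma$.

\section{Selecting the Parameters}

In this section $p=2$. We reduce from the NP-complete problem \textsc{Subset Sum}: given positive integers $c_0,c_1,\dots,c_N$, decide whether some of $c_1,\dots,c_N$ sum to $c_0$. The clock will drive two chains with slightly different sequences $\tau$ and $\tau'$. We first show that it is hard to bring both orbits to zero together. Then we express this goal by validation points, and finally we rule out all unintended values of $C$ and $\gamma$.

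\subsection{Two Orbits}

\begin{lem}\label{lem:subset}
Let $m=2N+1$. In polynomial time we can compute admissible rational sequences $\tau,\tau'$ and a rational $\kappa\in(0,1)$ with the following properties. Here $(t_j)$ and $(t'_j)$ denote the two orbits of $t$.
\begin{itemize}
\item[(i)] If the instance has a solution, then $t_m=t'_m=0$ for some $t\in(0,0.02)$.
\item[(ii)] If $t_m,t'_m\le2\kappa$ for some $t\in\R$, then the instance has a solution.
\end{itemize}
\end{lem}

\begin{proof}
Given signs $\sigma$, let $w_j=15$ if $\sigma_j=+$, and $w_j=-2$ otherwise. Put $W_0=1$ and $W_j=w_1\cdots w_j$. Consider the integer linear forms
\begin{align*}
E_i&:=W_{2i}-(-30)^iW_0,\qquad i=1,\dots,N,\\
E_0&:=\sum_{i=1}^Nc_i(-30)^{N-i}(W_{2i-1}+2W_{2i-2})-17(-30)^{N-1}c_0W_0 .
\end{align*}
The forms $E_1,\dots,E_N$ all vanish exactly when $w_{2i-1}\ne w_{2i}$ for all $i$. In that case, with $I=\{i:w_{2i-1}=15\}$,
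\[
E_0=17(-30)^{N-1}\Bigl(\sum_{i\in I}c_i-c_0\Bigr).
\]
Let $\Gamma$ be an integer of polynomial length that exceeds all possible values of all $|E_i|$. Define integers $D_j$ by collecting terms in
\[
E:=\sum_{i=0}^N\Gamma^iE_i=\sum_{j=0}^{m-1}D_jW_j .
\]
If $E=0$, then all $E_i$ vanish, since the first nonzero one would be divisible by $\Gamma$. So the instance has a solution if and only if $E=0$ for some choice of signs. We define
\[
\zeta:=\frac{100^{-m-1}}{1+\sum_j|D_j|},\qquad \tau_j:=100^{-j},\qquad
\tau'_j:=\tau_j+\zeta\bigl(\tfrac{16}{17}\bigr)^{j-1}D_{j-1},\qquad \kappa:=\frac{\zeta}{8\cdot16^m}.
\]
Then $\sum_j|\tau_j-\tau'_j|\le100^{-m-1}$, and both sequences are admissible. Unrolling~(\ref{eq:back}) gives
\begin{equation}\label{eq:unroll}
t_0=\sum_{j=1}^m\tau_j\bigl(\tfrac{17}{16}\bigr)^{j-1}W_{j-1}+\bigl(\tfrac{17}{16}\bigr)^mW_mt_m,
\end{equation}
and likewise for $\tau'$. The factor in front of $t_m$ is at most $16^m$ in absolute value.

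For (i), take signs with $E=0$ and apply Lemma~\ref{lem:orbit} to both sequences, with $t_m=t'_m=0$. By~(\ref{eq:unroll}), the starting values differ by $\zeta E=0$.

For (ii), Lemma~\ref{lem:orbit} shows that $|t_{j-1}-\tau_j|\ge2t_j>0.2\cdot100^{-m}$ for $j<m$. Since $V$ is $1$-Lipschitz, $t_{j-1}-\tau_j$ and $t'_{j-1}-\tau'_j$ differ by at most $100^{-m-1}$. The two orbits therefore share their first $m-1$ signs. Subtracting the two versions of~(\ref{eq:unroll}) gives $\zeta|E|\le4\kappa\cdot16^m=\zeta/2$. As $E$ is an integer, $E=0$.
\end{proof}

\subsection{Reading the End of a Chain}

The \emph{core} of our instance consists of the clock and two chains with terminals, built from $\tau$ and $\tau'$ with $C_0=0.6$. Posts have multiplicity $3$, and all other points have multiplicity $1$. We let $L$ be a sufficiently large constant multiple of $m+\lceil\log(1/\kappa)\rceil$. Since now $\eta=16^{-\xi_0L}$, every error term $O(\Lambda^m\eta)$ below is then smaller than $\kappa/2$.

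For $C\in[0.45,0.7]$, the relaxed solution solves~(\ref{eq:box}) for the core. Indeed, the posts have coefficients close to $\frac{16}{17}$ or $1$, and hence in $(0,3C)$. The gates have coefficients $O(\varepsilon)$, and the clock has margin less than $1$.

\begin{lem}\label{lem:read}
Let $o$ be the outer post of site $m$ in one of the chains. There is a rational point $z$ between $o$ and the terminal such that for all $C\in[0.45,0.7]$, the core solution $\alpha$ satisfies
\[
\frac{f_\alpha(z)}{k(z-o)}=\varepsilon^m\bigl(\kappa-t_m+O(\Lambda^m\eta)\bigr),
\]
where $(t_j)$ is the orbit of $C_0-C$ in this chain. The core and $z$ can be computed in polynomial time.
\end{lem}

\begin{proof}
Let $z$ range over the points within distance $1$ of the middle of this gap. By~(\ref{eq:ref}), $f^0(z)/k(z-o)$ is above $\frac12$ at the end nearer to $o$, and below $-\frac12$ at the other end. So we can choose $z$ with
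\begin{equation}\label{eq:z}
\Bigl|\frac{f^0(z)}{k(z-o)}+\varepsilon^m(u\theta_m-\kappa)\Bigr|\le\varepsilon^{m+1}.
\end{equation}

Now we go through the terms of $(f_\alpha(z)-f^0(z))/k(z-o)$, using Theorem~\ref{thm:sim}. The post $o$ contributes $\varepsilon^m(u\theta_m-t_m+O(\Lambda^m\eta))$. The adjacent terminal contributes $O(\varepsilon^{m+1}16^{2L})=O(\varepsilon^m\eta)$. Any other point, of depth $d$, lies behind $o$ at a distance $x\ge\max\{\frac12,(m-d)L\}$. Its weight relative to $o$ is
\[
k(x)\,16^{-2x|z-o|}\le\varepsilon^{m-d}\,16^{1-L/2}=O(\varepsilon^{m-d}\eta),
\]
so it contributes $O(\varepsilon^m\eta)$. The mirror terms are smaller still, by~(\ref{eq:mirror}) and $k(z-o)\ge\varepsilon$. Adding these $O(m)$ terms to~(\ref{eq:z}) proves the formula.

The clock and the posts are integers, so $\alpha^0$ solves a rational linear system of polynomial size. The functions in~(\ref{eq:gate}) and~(\ref{eq:z}) change sign on known intervals and have Lipschitz constants $2^{O(L^2)}$. They can be evaluated to polynomially many bits in polynomial time, and the tolerances are at least $2^{-O(mL^2)}$. Bisection therefore finds rational gates and a rational $z$ in polynomial time.
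\end{proof}

We write $z$ and $z'$ for the points obtained from the two chains, and $T$ for the right terminal. The whole core lies in $(0,T]$, and $T=O(L^2)$.

\subsection{Bringing in the Bandwidth}

So far $\gamma=\gamma_0$ was fixed. For other values of $\gamma$ we have no control over the chains. We therefore add a distant \emph{guard} that causes a validation error whenever the parameters are out of range. Let
\[
R:=L^4,\qquad \delta:=2^{-R},\qquad P:=R-\tfrac12,\qquad A:=R-\tfrac\delta2,\qquad B:=R+\tfrac\delta2 .
\]
The guard consists of the training points $(P,+1)$, $(A,-1)$ and $(B,+1)$, with multiplicities $2$, $2$ and $1$. Our training set is the symmetrization of core and guard. It has $n=28m+24=O(L)$ points. The validation set is the symmetrization of the following eight points, where $S:=(T+P)/2$ and $Z_\pm:=R+(1\pm\delta)/(8\delta)$:
\begin{equation}\label{eq:val}
\begin{array}{l|cccccccc}
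\text{point}&z&z'&T&S&A&B&Z_-&Z_+\\ \hline
\text{label}&+&+&-&+&+&-&-&+
\end{array}
\end{equation}
At $A$ and $B$, the validation labels are opposite to the training labels. This forces two coefficients to their upper bounds. Far to the right these two terms dominate $f$, and the place where they cancel measures $\gamma$.

We write $k_\gamma(x)=e^{-\gamma x^2}$, and continue to use $k$ for $k_{\gamma_0}$. For given $C$ and $\gamma$, let $\alpha$ solve~(\ref{eq:box}) for core and guard together, and let $f=f_\alpha$.

\begin{lem}\label{lem:far}
If $\gamma\ge R^{-5}$, $\alpha_A=2C$ and $\alpha_B=C$, then
\[
\frac{f(Z_\pm)}{C\,k_\gamma(Z_\pm-A)}=2^{(1\pm\delta)\gamma/\gamma_0}-2+O(\delta^2).
\]
\end{lem}
\begin{proof}
The point $A$ contributes $-2$. The point $B$ contributes $e^{2\gamma\delta(Z_\pm-R)}$, which is the first term. Every other training point $x$ is at most $P$, so $(Z_\pm-x)^2-(Z_\pm-A)^2\ge1/(10\delta)$. Together these points contribute at most $n\exp(-R^{-5}2^R/10)\le\delta^2$.
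\end{proof}

\begin{lem}\label{lem:guard}
Let $C,\gamma>0$ be arbitrary. If $f$ has the signs prescribed in~(\ref{eq:val}), then $\gamma=\gamma_0+O(\delta)$ and $C\in[0.45,0.7]$.
\end{lem}

\begin{proof}
The training points $A$ and $B$ have negative margins, so $\alpha_A=2C$ and $\alpha_B=C$.

We first exclude $\gamma<R^{-5}$. Write $f=\sum_i\beta_ik_\gamma(\cdot-x_i)$, where the sum includes the mirror images, so that $\sum_i|\beta_i|\le nC$. Then
\[
f(x)=e^{-\gamma x^2}F(2\gamma x),\qquad F(s):=\sum_i\beta_ie^{-\gamma x_i^2+sx_i}.
\]
The signs of $f$ alternate at $z<T<S<B$. Being odd, $f$ has at least six zeros in $(-B,B)$. By Rolle's theorem, for each $j\le5$ the derivative $F^{(j)}$ has a zero $s$ with $|s|\le2\gamma B$. At such a point all exponents are $O(\gamma R^2)$, and therefore
\[
\sum_i\beta_ix_i^j=O(\gamma R^{j+2}nC),\qquad j\le5 .
\]
For the odd polynomial $q(x):=x^3(x^2-P^2)$, this gives $\sum_i\beta_iq(x_i)=O(R^2nC)$. But $q(P)=0$, both $q(A)$ and $q(B)$ equal $R^4+O(R^3)$, and $q=O(L^6R^2)$ on the core. Since $nL^6=O(R^2/L)$, direct evaluation gives
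\[
\sum_i\beta_iq(x_i)=-2CR^4\bigl(1+O(1/L)\bigr).
\]
For large $L$ this is a contradiction.

Hence Lemma~\ref{lem:far} applies, and $f(Z_-)<0<f(Z_+)$ yields $\gamma=\gamma_0+O(\delta)$. In particular, $k_\gamma=k+O(\delta)$ uniformly on $\R$. Since $k(\frac12)=\frac12$, and all points outside the guard are at distance at least $R/2$ from it,
\[
f(A)=\tfrac12\alpha_P-C+O(\delta C),\qquad f(P)=\alpha_P-\tfrac12C+O(\delta C).
\]
From $f(A)>0$ we get $\alpha_P\ge2C-O(\delta C)>0$. So $f(P)\le1$ by~(\ref{eq:kkt}), and $C\le0.7$ follows.

Finally, the margin of $T$ is $\alpha_T+O(n\varepsilon C)$, so~(\ref{eq:kkt}) gives $\alpha_T\ge\min\{3C,0.99\}$. The point $S$ is equally far from $T$ and $P$, namely at least $R/3$. All other training points are farther from $S$ by at least $0.4$. Thus
\begin{equation}\label{eq:mid}
f(S)/k_\gamma(S-T)=\alpha_P-\alpha_T+O(\varepsilon C).
\end{equation}
As $f(S)>0$ and $\alpha_P\le2C$, we conclude that $C\ge0.45$.
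\end{proof}

It remains to see that the guard and the remaining freedom in $\gamma$ do not disturb the core.

\begin{lem}\label{lem:core}
Let $\gamma=\gamma_0+O(\delta)$ and $C\in[0.45,0.7]$. Then the core coefficients of $\alpha$, and the values of $f$ on $(0,T]$, are within $\varepsilon^{m+2}$ of those obtained from the core alone with $\gamma=\gamma_0$. In particular, the formula of Lemma~\ref{lem:read} holds for $f$.
\end{lem}
\begin{proof}
Fix the guard coefficients at their optimal values. The remaining coefficients solve the problem~(\ref{eq:box}) of the core, with every entry of the matrix and of the linear term changed by $O(\delta)$. The eigenvalues of the core matrix are bounded below by a constant. By Lemma~\ref{lem:stable}, the coefficients change by $O(m^2\delta)$, and so $f$ changes by $O(m^3\delta)$ on $(0,T]$. This is less than $\varepsilon^{m+2}$, since $\delta=2^{-L^4}$ and $\varepsilon=2^{-4L^2}$. The last claim follows from $k(z-o)\ge\varepsilon$.
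\end{proof}

\subsection{Parameter Selection Is NP-Hard}

\begin{thm}\label{thm:hard}
Consider the SVM with Gaussian kernel, given $n$ training points and $16$ validation points, all of them rational numbers. It is NP-hard to distinguish between the following two cases.
\begin{itemize}
\item[(i)] For $\gamma=\ln16$ and some $C\in(0.58,0.6)$, the SVM has a unique solution, and it classifies all validation points correctly.
\item[(ii)] For all $C>0$ and $\gamma>0$, every solution of the SVM makes a validation error.
\end{itemize}
Under ETH, the cases cannot be distinguished in time $2^{o(n)}$ times a polynomial in the input length.
\end{thm}

\begin{proof}
We use the instance constructed above, which is computable in polynomial time.

Suppose that the \textsc{Subset Sum} instance has a solution. Take $t$ from Lemma~\ref{lem:subset}(i), and let $C=0.6-t$ and $\gamma=\gamma_0$. Fix the three guard coefficients at their upper bounds, and optimize the others in~(\ref{eq:box}). Near the guard, all other points contribute $O(\delta^2)$. Using $2k(\frac12\mp\frac\delta2)=4^{\pm\delta}+O(\delta^2)$ and $k(\delta)=1+O(\delta^2)$, we find
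\[
f(P)=\tfrac32C+O(\delta),\qquad f(A)=C(4^\delta-1)+O(\delta^2),\qquad f(B)=C(4^{-\delta}-1)+O(\delta^2).
\]
All three margins are less than $1$, so we have indeed found the solution of~(\ref{eq:box}). We also see that $f(A)>0>f(B)$. Lemma~\ref{lem:far} gives $f(Z_-)<0<f(Z_+)$.

By Lemma~\ref{lem:core}, $f(z)$ and $f(z')$ are positive, $f(T)$ is close to $-1$, and $\alpha_T$ is close to $1$. Since $\alpha_P=2C>1.16$, equation~(\ref{eq:mid}) gives $f(S)>0$. Finally $0<\alpha_T<3C$, so $b=0$ is the only optimal intercept. Thus (i) holds.

Conversely, suppose that a solution $(f,b)$ for some $C,\gamma>0$ makes no validation error. The function $f$ is odd by Lemma~\ref{lem:mirror}. A validation point $(x,y)$ and its mirror image therefore give $y(f(x)\pm b)>0$, and hence $yf(x)>0$. So Lemmas~\ref{lem:guard} and~\ref{lem:core} apply. From $f(z),f(z')>0$ we get $t_m,t'_m\le2\kappa$ for the two orbits of $0.6-C$. By Lemma~\ref{lem:subset}(ii), the \textsc{Subset Sum} instance has a solution.

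Under ETH, \textsc{3-Sat} has no algorithm that is subexponential in the number of variables plus clauses~\cite{IPZ}. The textbook reduction to \textsc{Subset Sum} produces linearly many integers, and our instance has $n=O(N)$ points. This proves the last statement.
\end{proof}

The theorem applies to every search region for $(C,\gamma)$ that contains the segment in (i). Since the optimum in case (i) is zero, the smallest validation error cannot be approximated within any factor either. Finding optimal parameters is hard as well, because the proof reads off a solution of \textsc{Subset Sum} from any error-free value of $C$.

\section{Short Paths for Rough Kernels}

Our construction started from the overshoot $h(\xi_0)>1$ in~(\ref{eq:xi}). For $p\le1$, overshooting never pays, and we now show that this makes every path short. The key property is that clipping a function does not increase its norm.

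\subsection{Contractions}

\begin{lem}\label{lem:contract}
Let $k$ be the kernel~(\ref{eq:kernel}) with $0<p\le1$. Let $\psi:\R\to\R$ be $1$-Lipschitz with $\psi(0)=0$. If $f$ is in the Hilbert space of $k$, then so is $\psi\circ f$, and $\|\psi\circ f\|\le\|f\|$.
\end{lem}

\begin{proof}
The function $e^{-\gamma x^p}$ is completely monotone on $(0,\infty)$. By Bernstein's theorem, $k(x)=\int e^{-s|x|}\,d\mu(s)$ for a probability measure $\mu$ on $(0,\infty)$. The Fourier transform of $k$ is thus
\[
\hat k(\xi)=G(\xi^2),\qquad G(\lambda):=\int\frac{2s}{s^2+\lambda}\,d\mu(s).
\]
Here $G$ is a nonzero Stieltjes function. The reciprocal of such a function is a (complete) Bernstein function~\cite[Theorem~7.3]{SSV}. This means in particular that
\[
1/G(\lambda)=c+c'\lambda+\int(1-e^{-t\lambda})\,d\nu(t)
\]
for constants $c,c'\ge0$ and a nonnegative measure $\nu$ on $(0,\infty)$.

Since $k$ is integrable, its Hilbert space consists of the continuous $f\in L^2(\R)$ for which $\|f\|^2=\frac1{2\pi}\int|\hat f|^2/\hat k$ is finite~\cite[Theorem~10.12]{Wendland}. Let $\phi_t$ be the centered normal density of variance $2t$. By Plancherel's theorem,
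\[
\|f\|^2=c\int f^2+c'\int(f')^2+\frac12\iiint\bigl(f(x)-f(x')\bigr)^2\phi_t(x-x')\,dx\,dx'\,d\nu(t),
\]
where the second term is absent if $c'=0$. None of the terms increases when $f$ is replaced by $\psi\circ f$.
\end{proof}

Let $z_1,\dots,z_\ell$ be the distinct locations of the training points. Define a positive semi-definite matrix $Q$ by
\[
\vv^TQ\vv:=\min_{f,\,b}\ \{\|f\|^2:\ f(z_i)+b=v_i\ \text{for all } i\}.
\]
The minimizing $f$ is a linear function of $\vv$, and $Q\one=0$. Applying Lemma~\ref{lem:contract} with $\psi(s)=|s+b|-|b|$, we see that taking absolute values in $\vv$ does not increase $\vv^TQ\vv$. For a difference of two unit vectors, this says that $Q_{ij}\le0$ for $i\ne j$. Hence $Q$ is the Laplacian of a weighted graph:
\begin{equation}\label{eq:lap}
\vv^TQ\vw=\sum_{i<j}|Q_{ij}|\,(v_i-v_j)(w_i-w_j).
\end{equation}

\subsection{Points Never Leave the Margin}

By~(\ref{eq:lap}), clipping the values $v_i=f(z_i)+b$ to $[-1,1]$ does not increase $\vv^TQ\vv$. It does not increase the loss in~(\ref{eq:svm}) either. On this cube, the loss is $n-\vy^T\vv$, where the $i$-th entry of $\vy$ is the sum of all labels at $z_i$. Substituting $\vv=C\vw$ and $\lambda=1/C$, we see that every solution of
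\begin{equation}\label{eq:cube}
\mathop{\rm minimize}_\vw\quad J(\vw):=\tfrac12\vw^TQ\vw-\vy^T\vw\qquad\text{subject to}\quad\|\vw\|_\infty\le\lambda
\end{equation}
yields a solution of the SVM. We call a coordinate \emph{tight} if $|w_i|=\lambda$.

\begin{lem}\label{lem:stay}
Let $0<\lambda'<\lambda$, and let $\vw$ solve~(\ref{eq:cube}) for $\lambda$. Then there is a solution for $\lambda'$ in which all tight coordinates of $\vw$ are tight with the same sign.
\end{lem}

\begin{proof}
Let $\vw'$ be any solution for $\lambda'$. Write $\vw-\vw'=\vd+\ve$, where $\vd$ is obtained by clipping each entry of $\vw-\vw'$ to $[-(\lambda-\lambda'),\lambda-\lambda']$.

The entries of $\vw-\ve$ lie between those of $\vw$ and $\vw'$, so this vector is feasible for $\lambda$. The vector $\vw'+\ve=\vw-\vd$ is feasible for $\lambda'$: if $e_i>0$, its $i$-th entry exceeds $w'_i$ and equals $w_i-(\lambda-\lambda')\le\lambda'$, and the case $e_i<0$ is symmetric. Moreover,
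\[
J(\vw-\ve)+J(\vw'+\ve)-J(\vw)-J(\vw')=-\ve^TQ\vd\le0 .
\]
The inequality follows from~(\ref{eq:lap}), because $d_i$ and $e_i$ are both nondecreasing functions of $w_i-w'_i$. Hence $\vw-\vd$ is optimal for $\lambda'$. It differs from $\vw$ by at most $\lambda-\lambda'$ in each coordinate, which implies the claim.
\end{proof}

\begin{thm}\label{thm:linear}
Let $0<p\le1$ and $\gamma>0$. For any $n$ training points on the line, the path of the SVM with kernel~(\ref{eq:kernel}) has at most $n$ bends.
\end{thm}

\begin{proof}
Let $N(\lambda)\in\{0,\dots,n\}$ be the largest number of tight coordinates in a solution of~(\ref{eq:cube}). By Lemma~\ref{lem:stay}, $N$ is monotone. Its level sets divide $(0,\infty)$ into at most $n+1$ intervals.

Let $\lambda'<\lambda$ lie in one of them. Take a solution for $\lambda$ with $N(\lambda)$ tight coordinates, and the solution for $\lambda'$ provided by the lemma. They have exactly the same tight coordinates, with the same signs. Optimality means that $\nabla J$ vanishes in the other coordinates and has the appropriate sign in the tight ones. These conditions are preserved under convex combinations.

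So on $[\lambda',\lambda]$ there is a solution of the form $\vw_0+C^{-1}\vw_1$. Then $\vv=C\vw_0+\vw_1$ is affine in $C$, and so is $f$. Bends can therefore occur only where two of the intervals meet.
\end{proof}

The proof applies to every continuous integrable kernel on the line that is a completely monotone function of $|x-x'|$.

\section{Conclusion}

Exponential regularization paths need neither high dimension nor an ill-conditioned kernel matrix. For the kernels $\exp(-\gamma|x-x'|^p)$ on the line, the conjectured linear bound holds exactly when $p\le1$, and the worst case is exponential otherwise. For the Gaussian kernel, the task that path algorithms are meant to solve is NP-hard with a single feature, whether or not the bandwidth is tuned as well.

These are worst-case statements. The gates are placed with high precision, and the good parameters of our hard instances form an exponentially small set. The results are therefore compatible with the guarantees known for approximate paths, and with the success of grid search on typical data. We leave open the path complexity for the Laplace kernel in the plane, and for smooth kernels on the line whose tails decay only exponentially or polynomially.

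\end{document}
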